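# Resilient Distributed Optimization When Legitimate Agents Can Be Framed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic trust observations allow legitimate agents to minimize the sum of their costs in the presence of any number of malicious agents. Existing guarantees assume that every transmission attributed to a legitimate agent is really its own. We consider an adversary that can also transmit in the name of legitimate agents, on an average of $\phi$ links per round, and that may provoke low trust values on purpose. We show that the exact threshold for resilience is $\phi=(1-\theta)\lambda$. Here $\lambda$ is the edge connectivity of the legitimate subgraph, and $\theta$ is the largest fraction of genuine transmissions that can be hidden in traffic that looks entirely forged. Below the threshold, an algorithm that scores messages rather than senders converges geometrically to the optimal point, for any number of malicious agents. At the threshold, every algorithm that is correct without framing fails. Update rules with trust-based averaging weights can fail at every $\phi>0$. We also determine the threshold under arbitrary prior knowledge of the legitimate set.

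## I. Introduction

In a cyberphysical network, a receiver can compare the physical signal carrying a message with what it expects from the claimed sender [1]. The result is a noisy trust value. Yemini, Nedić, Goldsmith and Gil [2] showed that such values make exact distributed optimization possible even when most agents are malicious. Each agent adds up the trust values of each neighbor and ignores the neighbors whose totals are low. The only topological requirement is that the legitimate agents are connected.

A trust value is evidence about a *transmission*, but this rule charges it to an *agent*. An adversary that transmits in the name of a legitimate agent can exploit the difference in two ways. If it does so rarely, its messages are accepted on the victim's reputation. If it does so often and conspicuously, the victim is expelled, and the victim's cost drops out of the objective. We call such impersonation *framing*, and we ask how much of it a network can tolerate.

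### A. Related work

Trust observations were applied to consensus in [3]. The method of [2] has mean squared error $O(1/t)$, and Dayı et al. [4] obtained a geometric rate, also on directed graphs. Aydın et al. [5] and Akgün et al. [6] allow malicious agents to attack intermittently, so that a malicious agent may look legitimate. In all these works, the transmissions of legitimate agents are genuine, which is the case $\phi=0$ here. Bad-mouthing is a familiar attack on reputation systems [7], but it concerns false reports. Framing acts on the receiver's own measurements.

Without trust values, reliable communication despite $\phi$ corrupted links per round requires edge connectivity $2\phi+1$, and this suffices even if the links change; see [8] and its references. That setting has no malicious agents whose costs must be excluded. Our impossibility proofs use network forms of two ideas from arbitrarily varying channels: symmetrizability [9] and overwritability [10], [11]. The quantity $\theta$ is a version, for sets of laws, of the maximal mixture proportion in [12].

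We also borrow flooding over changing graphs from [13] and a hyperbolic-cosine supermartingale from [14]. Our adaptive radius is related to zooming quantizers [15], and it plays the role of rewinding in interactive coding [8].

### B. Paper contribution

To our knowledge, the tolerance of trust-based optimization to framing has not been determined before. We prove the following.

1. Averaging with trust-based weights, as in [2], fails at arbitrarily small attack rates (Proposition 1).
2. An algorithm whose message length and memory do not grow with time converges geometrically when $\phi\le(1-\theta-\delta)\lambda$, for any given margin $\delta>0$ (Theorem 1).
3. The threshold $(1-\theta)\lambda$ is tight for every graph and every connected legitimate set. Under first-moment assumptions, the order $\delta^2$ of our convergence exponent is also tight (Theorem 2).
4. If the legitimate set is known to belong to a given family, the exact threshold is an explicit minimum over cuts (Theorem 3).

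### C. Paper organization

Section II gives the model and Section III the algorithm. Sections IV and V analyze the algorithm, and Section VI proves the converse. Section VII treats prior knowledge. Section VIII gives examples, and Section IX concludes.

## II. Problem Formulation

Agents with distinct identifiers communicate in synchronous rounds over a finite undirected graph $\mathbb G=(\mathbb V,\mathbb E)$. The neighbors of $i$ form the set $\mathcal N_i$. The agents are split into a nonempty legitimate set $\mathcal L$ and a malicious set $\mathcal M$. The legitimate agents do not know this partition, and they seek

$$x_{\mathcal L}^\star=\arg\min_{x\in\mathcal X}f_{\mathcal L}(x),\qquad f_{\mathcal L}=\frac1{|\mathcal L|}\sum_{i\in\mathcal L}f_i .$$

Agent $i$ acts on its own cost $f_i$, its own randomness, and the messages and trust values it has received. Its estimate after $t$ rounds is $x_i(t)$.

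*Notation:* The norm is Euclidean, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $\mathbb G_{\mathcal L}$ is the subgraph induced by $\mathcal L$. For a probability law $P$, we write $P\psi=\int\psi\,dP$.

### A. The attack model

Round $t$ has three steps.

1. The legitimate agents choose their messages. Let $\mathcal H_t$ be the complete history up to this point.
2. The adversary, knowing $\mathcal H_t$ and all costs, chooses a possibly random set $F(t)$ of edges of $\mathbb G_{\mathcal L}$. It may replace either or both transmissions on each of these edges. It also chooses all transmissions of malicious agents. Transmissions of these two kinds are *forged*, and the others are *genuine*. A forged transmission may have any content, including the content it replaces. Let $\mathcal H_t^+$ be the history up to this point.
3. Each $i\in\mathcal L$ receives, for each $j\in\mathcal N_i$, one message and a trust value $\alpha_{ij}(t)\in[0,1]$.

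The attack has *rate* $\phi$ if $\mathbf E[\,|F(t)|\mid\mathcal H_t]\le\phi$ for all $t$. This includes adversaries that choose at most $\phi$ edges in each round. The transmissions of malicious agents do not count toward the rate.

### B. Trust values

**Assumption 1.** There are known disjoint sets $\mathcal P$ and $\mathcal Q$ of probability laws on $[0,1]$, both nonempty, convex and weakly compact, with the following property. Given $\mathcal H_t^+$, the law of $\alpha_{ij}(t)$ lies in $\mathcal P$ if the transmission is genuine, and in $\mathcal Q$ if it is forged.

The adversary may choose the laws within these sets.

**Definition 1.** The *masking coefficient* is

$$\theta=\max\{s\in[0,1]:\ sP+(1-s)Q\in\mathcal Q\ \text{ for some }P\in\mathcal P,\ Q\in\mathcal Q\}.$$

The maximum exists by compactness, and $\theta<1$ by disjointness. We fix $P_0\in\mathcal P$ and $Q_0,Q_1\in\mathcal Q$ with

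$$\theta P_0+(1-\theta)Q_0=Q_1. \tag{1}$$

The main example is the *first-moment model*. Let $-\frac12\le E_{\mathcal M}^-\le E_{\mathcal M}<0<E_{\mathcal L}\le\frac12$. The set $\mathcal P$ consists of the laws with $\mathbf E[\alpha]-\frac12\ge E_{\mathcal L}$, and $\mathcal Q$ of those with $\mathbf E[\alpha]-\frac12\in[E_{\mathcal M}^-,E_{\mathcal M}]$. Comparing means gives

$$\theta=\frac{E_{\mathcal M}-E_{\mathcal M}^-}{\Delta},\qquad \Delta\triangleq E_{\mathcal L}-E_{\mathcal M}^-. \tag{2}$$

*Discussion:* The homogeneity assumption of [2] has $E_{\mathcal M}^-=E_{\mathcal M}$, so $\theta=0$. It is noted in [2] that an upper bound on the malicious mean suffices for the results there. Under framing the lower bound matters too, because the adversary gains from being able to look *less* trustworthy.

### C. Assumptions on connectivity and objective functions

**Assumption 2.** The graph $\mathbb G_{\mathcal L}$ is connected.

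We denote its edge connectivity by $\lambda$. Conditions involving $\lambda$ are void when $|\mathcal L|=1$.

**Assumption 3.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, has more than one point, and lies in the ball $\|x\|\le\eta$. Each $f_i$, $i\in\mathcal L$, is $\mu$-strongly convex with an $L$-Lipschitz gradient on $\mathcal X$. The constants $\eta,\mu,L$ are known.

### D. Research objectives

**Objective 1:** Find the attack rates at which $x_i(t)\to x_{\mathcal L}^\star$ can be guaranteed for all $i\in\mathcal L$.

**Objective 2:** Obtain geometric convergence at these rates, and determine how it slows near the threshold.

**Objective 3:** Determine how prior knowledge of $\mathcal L$ changes the threshold.

## III. Algorithm

### A. The limits of trust-based weights

Let $m_{ij}(t)$ be the value that $i$ receives when $j$ sends $x_j(t)$. The dynamic of [2] has the form

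$$c_i(t)=w_{ii}(t)x_i(t)+\sum_{j\in\mathcal N_i}w_{ij}(t)m_{ij}(t),\qquad x_i(t+1)=\Pi_{\mathcal X}\big(c_i(t)-\gamma(t)\nabla f_i(c_i(t))\big). \tag{3}$$

**Proposition 1.** *Suppose that $P\le\Lambda Q$ for some $P\in\mathcal P$, $Q\in\mathcal Q$ and $\Lambda<\infty$. Let $\mathbb G$ be connected, with $|\mathbb V|\ge2$ and $\mathcal M=\emptyset$. Consider (3) with any deterministic stepsizes $\gamma(t)\ge0$ and any nonnegative row-stochastic weights determined by the trust values in the network. For every $\phi>0$, there are quadratic costs on $[0,1]$, initial points, and an attack of rate $\phi$ under which some $x_i(t)$ does not converge in probability to $x_{\mathcal L}^\star$.*

The proof is in Appendix A. The hypothesis holds, for example, for Bernoulli laws with parameters in $(0,1)$. We therefore attach trust to the content of a message.

### B. The score function

**Lemma 1.** *Let $0<\epsilon\le(1-\theta)/2$. There are a continuous $\psi:[0,1]\to\mathbb R$ with $\max\psi-\min\psi\le1$, and constants $a>0$ and $b\ge0$, such that*

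$$P\psi\ge a\quad(P\in\mathcal P),\qquad -b\le Q\psi\le0\quad(Q\in\mathcal Q), \tag{4}$$

$$0<g\triangleq(\theta+\epsilon)(a+b)-b\le\epsilon(a+b)\le\epsilon. \tag{5}$$

*Proof.* Put $s=\theta+\epsilon$. The compact convex sets $s\mathcal P+(1-s)\mathcal Q$ and $\mathcal Q$ are disjoint by Definition 1. By Hahn–Banach separation, there is a continuous $\psi$ whose smallest integral over the first set exceeds its largest integral over the second. Scale and shift it so that $\max\psi-\min\psi\le1$ and $\max_{\mathcal Q}Q\psi=0$.

Set $a=\min_{\mathcal P}P\psi$ and $b=-\min_{\mathcal Q}Q\psi$. Then $a+b\le1$. Separation gives $g=sa-(1-s)b>0$, and hence $a>0$. Integrating $\psi$ in (1) gives $\theta(a+b)-b\le0$, so $g\le\epsilon(a+b)$. ∎

In the first-moment model one can take $\psi(\alpha)=\alpha-\frac12-E_{\mathcal M}$, for which $g=\epsilon\Delta$.

### C. The protocol

The parameters are a margin $\delta\in(0,1-\theta]$ and positive integers $n\ge|\mathcal L|$ and $D\ge\sum_{i\in\mathcal L}|\mathcal N_i|$. Apply Lemma 1 with $\epsilon=\delta/2$, and set

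$$J=\lceil 6L/\mu\rceil,\qquad N=\Big\lceil\frac2{g^2}\ln\big(2^{16}Dn(J+1)\big)\Big\rceil,\qquad\tau=(J+1)nN. \tag{6}$$

Time is divided into *epochs* of $N$ rounds. During an epoch, each legitimate agent repeats one message to all its neighbors. For each neighbor $j$ and each content $m$, agent $i$ computes

$$\beta_{ij}(m)=\sum_{t\text{ in the epoch}}\psi(\alpha_{ij}(t))\,\mathbf 1\{i\text{ receives }m\text{ from }j\text{ in round }t\}.$$

A *table* is a list of at most $n$ entries $(j,u)$ with distinct identifiers $j$ and vectors $u\in\mathbb R^d$. The mean of the vectors in a table $T$ is $\operatorname{avg}T$.

**Algorithm 1** (agent $i\in\mathcal L$).

*Procedure* $\mathrm{Exchange}(u_i)$. Start with $T=\{(i,u_i)\}$. Do the following in each of $n$ epochs, and then return $T$.

- Send $T$ throughout the epoch.
- At the end of the epoch, *accept* each table $m$ received from a neighbor $j$ with $\beta_{ij}(m)\ge gN/2$.
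- Copy into $T$ the entries of accepted tables whose identifiers are new, as long as $|T|<n$.

*Main loop.* Start with any $x_i\in\mathcal X$ and the radius $r_i=10\eta$. Repeat the following *phase*, which lasts $\tau$ rounds.

1. Set $T_i=\mathrm{Exchange}(x_i)$ and $y_i=\Pi_{\mathcal X}(\operatorname{avg}T_i)$.
2. Repeat $J$ times: $y_i\leftarrow\Pi_{\mathcal X}\big(y_i-L^{-1}\operatorname{avg}\mathrm{Exchange}(\nabla f_i(y_i))\big)$.
3. Set $\ell_i=\max_{(j,u)\in T_i}\|y_i-u\|$.
4. If $\ell_i\le r_i$, set $x_i\leftarrow y_i$ and $r_i\leftarrow r_i/2$. Otherwise keep $x_i$ and set $r_i\leftarrow2r_i$.

*Discussion:* A message holds at most $n$ vectors, and an agent stores at most $N$ messages per neighbor. The topology need not be known. Because $N$ is fixed, false tables may be accepted infinitely often, so there is no analogue of the correct classification time of [2]. Step 4 limits the damage from each such event.

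## IV. Learning the Trusted Messages

Fix an epoch. Let $m_j$ be the message repeated by $j\in\mathcal L$. Let $N_{ij}(m)$ be the number of times that $i$ receives $m$ from $j$, and let $G_{ij}$ be the number of genuine transmissions from $j$ to $i$.

**Definition 2.** The epoch is *regular* if the following hold.

- **(R1)** For $i\in\mathcal L$ and $j\in\mathcal N_i$, we have $\beta_{ij}(m)<gN/2$ whenever $j\notin\mathcal L$, or $j\in\mathcal L$ and $m\ne m_j$.
- **(R2)** For adjacent $i,j\in\mathcal L$, we have $\beta_{ij}(m_j)>(a+b)G_{ij}-bN_{ij}(m_j)-gN/2$.
- **(R3)** If $C$ is a set of ordered pairs of adjacent legitimate agents that uses each edge at most once, then $\sum_{(i,j)\in C}(N-G_{ij})\le(\phi+\epsilon|C|)N$.

**Lemma 2.** *Under Assumption 1 and any attack of rate $\phi$, each epoch is regular with conditional probability at least $1-3De^{-g^2N/2}$, given the past.*

*Proof.* Number the rounds of the epoch $1,\dots,N$. Fix $i\in\mathcal L$ and $j\in\mathcal N_i$, and put

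$$\xi_t=\psi(\alpha_{ij}(t))-\mathbf E[\psi(\alpha_{ij}(t))\mid\mathcal H_t^+].$$

Let $S_t(m)$ be the sum of $\xi_s$ over the rounds $s\le t$ in which $m$ is received. To control all contents at once, define

$$Z_t=1+\sum_m\big(\cosh(2gS_t(m))-1\big).$$

The sum has at most $t$ nonzero terms, and $Z_t\ge\cosh(2gS_t(m))$ for every $m$.

In round $t$, only the term of the received content $m$ changes, and this content is $\mathcal H_t^+$-measurable. Given $\mathcal H_t^+$, the variable $\xi_t$ has mean zero and lies in an interval of length one. Hoeffding's lemma gives $\mathbf E[e^{\pm2g\xi_t}\mid\mathcal H_t^+]\le e^{g^2/2}$. Therefore

$$\mathbf E[Z_t\mid\mathcal H_t^+]\le Z_{t-1}+(e^{g^2/2}-1)\cosh(2gS_{t-1}(m))\le e^{g^2/2}Z_{t-1}.$$

Since $Z_0=1$, Markov's inequality yields

$$\Pr\Big(\max_m|S_N(m)|\ge gN/2\Big)\le\frac{e^{g^2N/2}}{\cosh(g^2N)}\le2e^{-g^2N/2}.$$

Suppose that this event occurs for none of the at most $D$ pairs $(i,j)$. A content covered by (R1) arrives only in forged transmissions, whose scores have nonpositive conditional means by (4). This gives (R1). The conditional means for $m_j$ add up to at least $aG_{ij}-b(N_{ij}(m_j)-G_{ij})$, which gives (R2).

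For an edge $e$ of $\mathbb G_{\mathcal L}$, let $q_e(t)=\Pr(e\in F(t)\mid\mathcal H_t)$, so that $\sum_eq_e(t)\le\phi$. By the Azuma–Hoeffding inequality, $e$ is attacked at most $\sum_tq_e(t)+\epsilon N$ times, except with probability $e^{-2\epsilon^2N}\le e^{-g^2N/2}$. Summing over the edges of $C$ gives (R3). There are at most $D$ edges in $\mathbb G_{\mathcal L}$, and a union bound completes the proof. ∎

**Lemma 3.** *Let Assumption 2 hold and $\phi\le(1-\theta-\delta)\lambda$. If all epochs of a call to Exchange are regular, then every legitimate agent returns $\{(j,u_j):j\in\mathcal L\}$.*

*Proof.* By (R1), only the true tables of legitimate neighbors are accepted. By induction, the tables of legitimate agents contain only true entries of legitimate agents. In particular, the size limit never blocks a new entry.

Fix such an entry. Let $K\subsetneq\mathcal L$ be the set of agents that lack it at the start of an epoch, and suppose that $K\ne\emptyset$. The set $C$ of adjacent pairs $(i,j)\in K\times(\mathcal L\setminus K)$ has at least $\lambda$ elements. By (R3), one of them satisfies

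$$N-G_{ij}\le(\phi/\lambda+\epsilon)N\le(1-\theta-\epsilon)N.$$

For this pair, (R2) and (5) give

$$\beta_{ij}(m_j)>(a+b)(\theta+\epsilon)N-bN-gN/2=gN/2.$$

Thus $i$ acquires the entry. The set $K$ shrinks in each epoch until it is empty, and $n\ge|\mathcal L|$. ∎

## V. Convergence to the Optimal Point

Call a phase *good* if each of its calls to Exchange returns $\{(j,u_j):j\in\mathcal L\}$ at every legitimate agent. At the start of a phase, define

$$R_i=\|x_i-x_{\mathcal L}^\star\|,\qquad V_i=r_i+\frac{25R_i^2}{r_i},\qquad R=\max_{i\in\mathcal L}R_i,\qquad V=\max_{i\in\mathcal L}V_i.$$

The arithmetic–geometric mean inequality gives $V\ge10R$. A superscript $+$ denotes a value after the phase.

**Lemma 4.** *Under Assumption 3, every phase has $V^+\le53V$, and every good phase has $V^+\le\frac34V$.*

*Proof.* Consider any phase. If agent $i$ doubles its radius, then $V_i^+\le2V_i$. Otherwise $\|y_i-x_i\|\le\ell_i\le r_i$, because $T_i$ contains the agent's own entry. Hence $R_i^+\le R_i+r_i$. The Cauchy–Schwarz inequality gives $(R_i+r_i)^2\le\frac{26}{25}(25R_i^2+r_i^2)$, so

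$$V_i^+\le\frac{r_i}2+\frac{50(R_i+r_i)^2}{r_i}\le\frac{r_i}2+52V_i\le53V_i.$$

Now consider a good phase. All legitimate agents start from the average of their estimates and perform the same $J$ projected gradient steps on $f_{\mathcal L}$. Write $x^\star=x_{\mathcal L}^\star$. A step from $y$ produces the minimizer $y'$ over $\mathcal X$ of the $L$-strongly convex function

$$h(x)=f_{\mathcal L}(y)+\nabla f_{\mathcal L}(y)^T(x-y)+\tfrac L2\|x-y\|^2.$$

By smoothness and strong convexity,

$$f_{\mathcal L}(x^\star)\le h(y')\le h(x^\star)-\tfrac L2\|y'-x^\star\|^2\le f_{\mathcal L}(x^\star)+\tfrac{L-\mu}2\|y-x^\star\|^2-\tfrac L2\|y'-x^\star\|^2.$$

Thus each step multiplies the squared distance to $x^\star$ by at most $1-\mu/L$. Since $(1-\mu/L)^J\le e^{-6}<1/256$, at Step 3 we have

$$\|y_i-x^\star\|\le\frac R{16},\qquad \frac{15R}{16}\le\ell_i\le\frac{17R}{16}.$$

If $\ell_i\le r_i$, then $R_i^+\le R/16\le r_i/15$, and

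$$V_i^+\le\frac{r_i}2+\frac{2r_i}9\le\frac34V.$$

If $\ell_i>r_i$, then $r_i<17R/16\le17V/160$, and

$$V_i^+=2r_i+\frac{25R_i^2}{2r_i}\le\frac{17V}{80}+\frac V2\le\frac34V.\qquad∎$$

**Theorem 1.** *Let Assumptions 1–3 hold. For any number of malicious agents and any attack of rate $\phi\le(1-\theta-\delta)\lambda$, Algorithm 1 satisfies*

$$\mathbf E\Big[\max_{i\in\mathcal L}\|x_i(t)-x_{\mathcal L}^\star\|^2\Big]\le4\eta^2\Big(\frac34\Big)^{\lfloor t/\tau\rfloor}\qquad\text{for all }t\ge0. \tag{7}$$

*Moreover, $x_i(t)\to x_{\mathcal L}^\star$ almost surely and in the $r$-th mean, for all $i\in\mathcal L$ and $r\ge1$.*

*Proof.* A phase has $(J+1)n$ epochs. By Lemmas 2 and 3 and the choice of $N$, it fails to be good with conditional probability at most $3\cdot2^{-16}<2^{-14}$. Lemma 4 gives

$$\mathbf E[(V^+)^2\mid\text{past}]\le\Big(\frac9{16}+\frac{53^2}{2^{14}}\Big)V^2\le\frac34V^2.$$

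Initially $V\le10\eta+25(2\eta)^2/(10\eta)=20\eta$. The estimates change only at the ends of phases, and $R\le V/10$. This proves (7). The bounds are summable, which gives almost sure convergence. Convergence in the $r$-th mean follows because $\mathcal X$ is bounded. ∎

The number of malicious agents enters (7) only through $\ln D$. If no rate is required, the parameters need not be known.

**Corollary 1.** *In phase $k=1,2,\dots$, use $n=D=k$ and $\delta=(1-\theta)/k$. Under Assumptions 1–3, this single protocol converges almost surely to $x_{\mathcal L}^\star$ whenever $\phi<(1-\theta)\lambda$.*

*Proof.* After a deterministic number $k_0$ of phases, the parameters satisfy the hypotheses of Theorem 1. The first bound of Lemma 4 holds for any parameters, so at that time $V\le20\eta\cdot53^{k_0}$. From then on, each phase multiplies $\mathbf E[V^2]$ by at most $3/4$. ∎

## VI. Tightness of the Threshold and the Rate

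The protocols in this section are arbitrary. They may be randomized, know $\mathbb G$, and use unlimited memory and bandwidth.

**Theorem 2.** *Fix any $\mathbb G$ and any set $\mathcal L$ with $|\mathcal L|\ge2$ that satisfies Assumption 2.*

*(i) Suppose that a protocol converges in probability to the optimal point on every instance on $\mathbb G$ that satisfies Assumptions 1–3 with $\phi=0$. Then, with legitimate set $\mathcal L$, there are quadratic costs and an attack of rate $(1-\theta)\lambda$ under which some legitimate agent converges in probability to a point other than $x_{\mathcal L}^\star$.*

*(ii) Consider the first-moment model with $E_{\mathcal M}>-\frac12$, and let $0<\delta\le1-\theta$. There are two instances covered by Theorem 1, with legitimate sets $\mathcal L$ and $K\subset\mathcal L$, with the following property. For every protocol, $t\ge0$ and $i\in K$, the mean squared error of $x_i(t)$ on one of them is at least*

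$$\frac{(\operatorname{diam}\mathcal X)^2}{16|\mathcal L|^2}\exp\Big(-\frac{\lambda\delta^2\Delta^2}{\frac14-E_{\mathcal M}^2}\,t\Big). \tag{8}$$

*Proof.* Let $K$ be one side of a minimum edge cut of $\mathbb G_{\mathcal L}$. It induces a connected graph, since otherwise one of its components would define a smaller cut. Choose $v,v'\in\mathcal X$ at distance $\operatorname{diam}\mathcal X$. Give the agents in $K$ the cost $\frac\mu2\|x-v\|^2$, and those in $\mathcal L\setminus K$ the cost $\frac\mu2\|x-v'\|^2$. Then

$$\|x_{\mathcal L}^\star-x_K^\star\|\ge\operatorname{diam}\mathcal X/|\mathcal L|. \tag{9}$$

We compare two executions. In both, all random choices are independent, genuine transmissions have trust law $P_0$, and the agents outside $\mathcal L$ send a fixed message with trust law $Q_1$.

*Execution A.* The legitimate set is $\mathcal L$. Each transmission from $\mathcal L\setminus K$ to $K$ is forged with probability $1-\theta$. The forgery has the original content and trust law $Q_0$. The rate is $(1-\theta)\lambda$.

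*Execution B.* The legitimate set is $K$, and the rate is zero. The agents in $\mathcal L\setminus K$ are malicious. They run the protocol with the costs above, simulating their own trust values with law $P_0$ for senders in $\mathcal L$ and law $Q_1$ for other senders. Their transmissions to $K$ have trust law $Q_1$.

In both executions, all agents of $\mathcal L$ run the protocol and their contents arrive unchanged. By (1), their trust values have the same joint law. Hence the estimates of the agents in $K$ have the same law. They converge in probability to $x_K^\star$ in B, and therefore also in A. Together with (9), this proves (i).

For (ii), let $P_0,Q_0,Q_1$ be the Bernoulli laws with means $\frac12+E_{\mathcal L}$, $\frac12+E_{\mathcal M}^-$ and $\frac12+E_{\mathcal M}$. They satisfy (1) by (2). Reduce the forging probability in A to $1-\theta-\delta$. The two executions now differ only in the $\lambda$ trust values per round that $K$ observes across the cut. These are independent Bernoulli variables, with mean $\frac12+E_{\mathcal M}+\delta\Delta$ in A and mean $\frac12+E_{\mathcal M}$ in B.

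The Kullback–Leibler divergence of two Bernoulli laws is at most their $\chi^2$ divergence. Over $t$ rounds, the divergence between the executions is therefore at most

$$\kappa=\frac{\lambda t\delta^2\Delta^2}{\frac14-E_{\mathcal M}^2}.$$

Let $\mathcal A$ be the event that $x_i(t)$ is closer to $x_K^\star$ than to $x_{\mathcal L}^\star$. The Bretagnolle–Huber inequality [16, Ch. 2] states that $\Pr_A(\mathcal A)+\Pr_B(\mathcal A^c)\ge\frac12e^{-\kappa}$. In one of the executions, the error is thus at least $\frac12\|x_{\mathcal L}^\star-x_K^\star\|$ with probability at least $\frac14e^{-\kappa}$. Now (9) gives (8). ∎

*Discussion:* The attack in Execution A never changes the content of a message, so signing the content would not prevent it.

In the first-moment model, (6) gives

$$\tau=O\Big(\frac{nL}{\mu\delta^2\Delta^2}\ln\frac{2DnL}\mu\Big).$$

By (7) and (8), the best convergence exponent is $\Theta(\delta^2)$ as $\delta\to0$, with the other parameters fixed.

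## VII. Prior Knowledge of the Legitimate Set

Theorem 2 uses the possibility that a whole side of a cut is malicious. A bound on $|\mathcal M|$, or a promise about $\lambda$, may exclude this. Suppose therefore that the agents know $\mathbb G$ and a family $\mathfrak L$ of nonempty subsets of $\mathbb V$ that contains the legitimate set.

A *split* is a triple $(\mathcal L,\mathcal L',K)$ with $\mathcal L,\mathcal L'\in\mathfrak L$, $\emptyset\ne K\subseteq\mathcal L\cap\mathcal L'$ and $K\ne\mathcal L\cup\mathcal L'$. The sets $\mathcal L$ and $\mathcal L'$ may coincide. Let $c$, $c'$ and $c_\cap$ count the edges from $K$ to $\mathcal L\setminus K$, to $\mathcal L'\setminus K$ and to $(\mathcal L\cap\mathcal L')\setminus K$, respectively. With $\min\emptyset=\infty$, define

$$\phi^\star(\mathfrak L)=\min_{\text{splits}}\ \max\Big\{(1-\theta)c,\ (1-\theta)c',\ \frac{(1-\theta)(c+c')+\theta c_\cap}2\Big\}. \tag{10}$$

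**Theorem 3.** *Let Assumptions 1 and 3 hold.*

*(i) If $\phi<\phi^\star(\mathfrak L)$, there is a protocol that satisfies (7), with some finite $\tau$, for every $\mathcal L\in\mathfrak L$ and every attack of rate $\phi$.*

*(ii) If $\phi\ge\phi^\star(\mathfrak L)$, no protocol converges in probability to $x_{\mathcal L}^\star$ for all $\mathcal L\in\mathfrak L$, all costs and all attacks of rate $\phi$.*

We prove (i) here and (ii) in Appendix B.

*Proof of (i).* Choose $\epsilon\in(0,(1-\theta)/2]$ with $\phi+2\epsilon|\mathbb E|<\phi^\star(\mathfrak L)$. Use Lemma 1 and (6) with this $\epsilon$, $n=|\mathbb V|$ and $D=n^2$. We keep the main loop and replace Exchange.

In the new procedure, agent $i$ keeps a *record*, starting from its input $\sigma_i(0)=u_i$. In epoch $h=1,\dots,n$, it repeats $\sigma_i(h-1)$. It then forms $\sigma_i(h)$ by appending all messages and scores $\psi(\alpha_{ij}(t))$ received in the epoch. Records are real vectors of known lengths, and a malformed message is read as the zero vector.

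A *transcript* consists of a set $\mathcal L\in\mathfrak L$, inputs $(u_j)_{j\in\mathcal L}$, the messages and scores received by these agents, and counts $G_{ij}\in\{0,\dots,N\}$ for each epoch. It determines the records of the agents in $\mathcal L$. Call it *admissible* if (R1)–(R3) hold in each epoch $h$, with $m_j=\sigma_j(h-1)$.

We claim that two admissible transcripts that give some $i\in\mathcal L\cap\mathcal L'$ the same final record have the same legitimate set and the same inputs. Primes refer to the second transcript. Put

$$K_h=\{j\in\mathcal L\cap\mathcal L':\sigma_j(h)=\sigma_j'(h)\}.$$

Then $K_0\supseteq\dots\supseteq K_n\ni i$ and $|K_0|\le n$. Hence $K_{h-1}=K_h$ for some $h$, and we call this set $K$. If $K=\mathcal L\cup\mathcal L'$, the claim holds. Otherwise $(\mathcal L,\mathcal L',K)$ is a split, and we derive a contradiction from epoch $h$.

Let $k\in K$ be adjacent to $j\in\mathcal L\setminus K$. Agent $k$ receives the same messages and scores in both transcripts. Since $j\notin K_{h-1}$, either $j\notin\mathcal L'$ or $m_j\ne m_j'$. So (R1) for the second transcript gives $\beta_{kj}(m_j)<gN/2$. Then (R2) for the first gives

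$$(a+b)G_{kj}<bN_{kj}(m_j)+gN. \tag{11}$$

By (5), $G_{kj}<(\theta+\epsilon)N$. Applying (R3) to these $c$ pairs, and arguing symmetrically for $\mathcal L'$, we obtain

$$(1-\theta)c\le\phi+2\epsilon c,\qquad(1-\theta)c'\le\phi+2\epsilon c'. \tag{12}$$

If $j\in(\mathcal L\cap\mathcal L')\setminus K$, then $N_{kj}(m_j)+N_{kj}(m_j')\le N$, because the two contents differ. Adding (11) to its primed version and using (5) gives

$$G_{kj}+G_{kj}'<\frac{b+2g}{a+b}N\le(\theta+2\epsilon)N.$$

Such a pair therefore has $(N-G_{kj})+(N-G_{kj}')\ge[2(1-\theta-\epsilon)+\theta]N$. Adding (R3) for the two transcripts yields

$$(1-\theta)(c+c')+\theta c_\cap\le2\phi+2\epsilon(c+c'). \tag{13}$$

By (12) and (13), all three terms in (10) are at most $\phi+2\epsilon|\mathbb E|<\phi^\star(\mathfrak L)$. This contradiction proves the claim.

Agent $i$ now returns the table $\{(j,u_j):j\in\mathcal L\}$ common to all admissible transcripts in which it is legitimate and has its observed record. If there is no such transcript, it returns only its own entry. This rule is semialgebraic by the Tarski–Seidenberg theorem, and hence measurable.

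The returned table always contains the agent's own entry. If all epochs are regular, the true transcript is admissible and the table is correct. These are the only properties of Exchange used in Lemma 4 and Theorem 1. ∎

*Discussion:* This protocol uses messages of length exponential in $|\mathbb V|$, and its purpose is to locate the threshold. Let $\lambda_{\min}$ be the smallest edge connectivity of $\mathbb G_{\mathcal L}$ over the sets $\mathcal L\in\mathfrak L$ with $|\mathcal L|\ge2$. Then

$$(1-\theta)\lambda_{\min}\le\phi^\star(\mathfrak L)\le(1-\theta/2)\lambda_{\min}. \tag{14}$$

The lower bound holds because $K$ is a proper subset of $\mathcal L$ or of $\mathcal L'$. The upper bound follows by taking $\mathcal L'=\mathcal L$. In particular, when $\theta=0$, as in [2], prior knowledge does not raise the worst-case threshold above that of Algorithm 1.

If the legitimate set is known, (10) equals $(1-\theta/2)\lambda$. This moves from the threshold $\lambda$ for lost messages, at $\theta=0$, to the classical threshold $\lambda/2$ for corrupted messages, as $\theta\to1$.

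## VIII. Numerical Examples

The values below follow from the formulas; no simulation is involved. Let $\mathbb G$ be complete on $n$ agents, of which at most $M$ are malicious. For $M=0$, the threshold is $(1-\theta/2)(n-1)$. For $1\le M\le n-2$, it is $(1-\theta)(n-M-1)$. Indeed, the lower bound in (14) is attained by taking $|K|=n-M-1$, $\mathcal L=K\cup\{j\}$ and $\mathcal L'=K\cup\{j'\}$, with distinct $j,j'\notin K$.

Take $n=12$ and the mean trust values $0.55$ and $0.45$ used in [2].

| Mean trust of a forgery | $\theta$ | $\phi^\star$ for $M=0$ | $\phi^\star$ for $M=1$ | $\phi^\star$ for $M=8$ |
|---|---|---|---|---|
| exactly $0.45$ | $0$ | $11$ | $10$ | $3$ |
| in $[0.35,0.45]$ | $1/2$ | $8.25$ | $5$ | $1.5$ |
| in $[0,0.45]$ | $9/11$ | $6.5$ | $20/11$ | $6/11$ |

All three rows have the same gap between genuine and forged trust values. In the last row, the possibility of a single malicious agent reduces the threshold by more than a factor of three.

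## IX. Conclusions

Trust values permit exact distributed optimization under framing precisely when the attack rate is below $(1-\theta)\lambda$. Scoring messages achieves this with geometric convergence, and (10) gives the threshold under any prior knowledge of the legitimate set.

Three questions remain open. Our bounds on the exponent do not match in their dependence on the graph and the condition number. We do not know whether (10) can be attained efficiently for general families. Finally, our converses use an expected budget, so they do not determine the threshold under a hard limit on $|F(t)|$.

## Appendix A

*Proof of Proposition 1.* Let $f_1(x)=x^2/2$ and $f_j(x)=(x-1)^2/2$ for $j\ne1$, and start all agents at zero. Then $x_{\mathcal L}^\star=1-1/|\mathbb V|>0$. With $\bar\gamma(t)=\min\{\gamma(t),1\}$, the dynamic (3) on $[0,1]$ becomes

$$x_1(t+1)=(1-\bar\gamma(t))c_1(t),\qquad x_j(t+1)=(1-\bar\gamma(t))c_j(t)+\bar\gamma(t)\quad(j\ne1).$$

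For $z\in\{0,1\}$, attack $z$ forges each transmission to agent 1 independently with probability $q=\min\{1,\phi/|\mathcal N_1|\}$. It replaces the estimate by $z$ and leaves any auxiliary fields unchanged. Trust values are drawn independently, with law $P$ for genuine transmissions and law $Q$ for forged ones.

Run both attacks with the same forging decisions and trust values, and hence with the same weights. Denote the iterates by $x_i^z(t)$. Monotonicity gives $x_i^1(t)\ge x_i^0(t)$ for all $i$ and $t$. Put $h(t)=x_1^1(t)-x_1^0(t)$, and let $I_j(t)$ indicate that the transmission from $j$ to agent 1 is forged. Then

$$h(t+1)\ge(1-\bar\gamma(t))\Big(w_{11}(t)h(t)+\sum_{j\in\mathcal N_1}w_{1j}(t)I_j(t)\Big),$$

$$x_1^1(t+1)\le(1-\bar\gamma(t))\Big(w_{11}(t)x_1^1(t)+\sum_{j\in\mathcal N_1}w_{1j}(t)\Big).$$

Condition on the collection $\boldsymbol\alpha$ of all trust values, which fixes the weights. Since $\Lambda\ge1$, Bayes' rule gives

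$$\mathbf E[I_j(t)\mid\boldsymbol\alpha]\ge\frac q{q+(1-q)\Lambda}\ge\frac q\Lambda.$$

By induction, $\mathbf E[h(t)\mid\boldsymbol\alpha]\ge(q/\Lambda)\,\mathbf E[x_1^1(t)\mid\boldsymbol\alpha]$. If agent 1 converged in probability to $x_{\mathcal L}^\star$ under both attacks, bounded convergence would give $0\ge(q/\Lambda)x_{\mathcal L}^\star$, a contradiction. ∎

## Appendix B

*Proof of Theorem 3(ii).* Take a split attaining (10). The numbers $\phi-(1-\theta)c$ and $\phi-(1-\theta)c'$ are nonnegative, and their sum is at least $\theta c_\cap$. Hence some $w\in[0,1]$ satisfies

$$(1-\theta)c+\theta wc_\cap\le\phi,\qquad(1-\theta)c'+\theta(1-w)c_\cap\le\phi. \tag{15}$$

Choose distinct $v,v'\in\mathcal X$. We build an auxiliary system with three groups, all running the protocol with costs $\frac\mu2\|x-v_i\|^2$:

- the set $K$, with $v_i=(v+v')/2$;
- a copy $U$ of $\mathcal L\setminus K$, with $v_i=v$;
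- a separate copy $U'$ of $\mathcal L'\setminus K$, with $v_i=v'$.

The minimizer for $K\cup U$ is displaced from the midpoint toward $v$, and the minimizer for $K\cup U'$ toward $v'$. At least one displacement is nonzero, because $K\ne\mathcal L\cup\mathcal L'$. So the two minimizers differ.

An agent in $U$ receives the messages of its neighbors in $K\cup U$ with trust law $P_0$. From each neighbor outside $\mathcal L$, it receives a fixed message with trust law $Q_1$. The group $U'$ is treated in the same way, with $\mathcal L'$ in place of $\mathcal L$. Messages within $K$ arrive with trust law $P_0$.

From a neighbor $j\notin K$, an agent in $K$ always observes a trust value with law $Q_1$. The content it receives is as follows:

- if $j\in\mathcal L\setminus\mathcal L'$, the message of the copy of $j$ in $U$;
- if $j\in\mathcal L'\setminus\mathcal L$, the message of the copy of $j$ in $U'$;
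- if $j\in\mathcal L\cap\mathcal L'$, the message from $U$ with probability $1-w$, and the message from $U'$ with probability $w$;
- otherwise, a fixed message.

All random choices are independent.

An adversary can reproduce the law of $K\cup U$ in an execution with legitimate set $\mathcal L$. It simulates $U'$ internally, using the messages sent by $K$, and it sends the prescribed messages from the agents outside $\mathcal L$ with trust law $Q_1$. When a message from $U$ is to reach $K$, it lets the genuine transmission pass with probability $\theta$. Otherwise it forges the same content with trust law $Q_0$. By (1), the resulting trust law is $Q_1$. When a message from $U'$ is to reach $K$, it forges that message with trust law $Q_1$.

An edge from $K$ to $\mathcal L\setminus\mathcal L'$ is then attacked with probability $1-\theta$. An edge from $K$ to $(\mathcal L\cap\mathcal L')\setminus K$ is attacked with probability $1-\theta(1-w)$. The rate is $(1-\theta)c+\theta wc_\cap$, which is at most $\phi$ by (15).

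Symmetrically, an attack of rate $\phi$ with legitimate set $\mathcal L'$ reproduces the law of $K\cup U'$. The estimates of the agents in $K$ have the same law in these two executions, so they cannot converge in probability to both minimizers. ∎
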